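# The M5 Method Has Order Five for Minimization Exactly When the Third Derivative Defines a Jordan Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-stage M5 method, on which the M5–LBFGS method is built, is described in the literature as having order five. We determine its order when it is applied, with the exact Hessian, at a nondegenerate minimizer of a smooth function. The second and third derivatives at the minimizer define a commutative product, and one step sends an error $e$ to $4\,(e(e(ee))-(ee)(ee))$, up to terms of order five. The order is at least five if this product satisfies the Jordan identity, and exactly four otherwise. For analytic objectives we give an algebraic criterion for the iterates to have R-order exactly four from almost every nearby starting point. It holds for generic third derivatives in every dimension $n\ge2$, and for the Rosenbrock function. We then study the convex objectives that keep order five under every linear perturbation. When the Hessian metric is complete, they are the sums, in separate variables, of log-determinant barriers of symmetric cones and a function with flat Hessian metric. In particular, a smooth strongly convex function on $\mathbb R^n$ keeps order five if and only if its Hessian metric is flat.

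**Keywords:** M5 method, order of convergence, frozen Hessian, Euclidean Jordan algebra, Hessian metric, unconstrained optimization

## 1 Introduction

We study the problem

$$\min_x f(x) \tag{1}$$

near a minimizer $x^*\in\mathbb R^n$ at which $\nabla^2f$ is positive definite.

Reusing one Hessian for several steps is a classical way to raise the order of Newton's method. Three such steps give order four [3]. The M5 method of Arroyo, Cordero and Torregrosa [2] uses the same number of evaluations with different coefficients. It is presented as a fifth-order method for systems, and a semilocal theory was given in [4]. De and Kumar [1] applied it to $\nabla f=0$, replaced the inverse Hessian by a damped L-BFGS matrix, and proved R-linear convergence. They view this as giving up the fifth order of the original method.

A method can have lower order for systems than for one equation. This is known for divided-difference methods [5] and for Runge–Kutta methods, where Butcher and Podhaisky [6] study methods of scalar order five and vector order four. The recent order barriers of Colbrook [7] and Castro Marín [8] give the upper bound eight for the evaluations used by M5, so they do not separate four from five. We know of no earlier determination of the problems on which M5 has order five.

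The algebra that decides this question is familiar in Hessian geometry. Hildebrand [9] proved that a potential with parallel third derivative defines a Jordan algebra at each point, and characterized the barriers of symmetric cones in this way. Section 4 assumes only the pointwise Jordan identity. This condition is the analogue of a semi-parallel cubic form on an affine hypersurface, which Xu and Li [10] studied in the conformally flat case. The splittings and cones that arise resemble those in Szabó's theory of semi-symmetric spaces [11].

We ask two questions. At which minimizers does M5 have order five? Which objectives retain that order when an arbitrary linear term is added?

There are two difficulties. A lower bound for one step need not persist along the iterates, because the error may turn towards directions in which the leading term vanishes. Also, the type of the algebra may change from point to point.

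Our contributions are the following.

1. We compute the leading error of one step, allowing damping and an inexact inverse Hessian (Theorem 3.1). With the exact Hessian, the order is at least five if the algebra at $x^*$ is a Jordan algebra, and exactly four otherwise (Theorem 3.2). The fifth-order statement for systems, as quoted in [1, Sect. 2.1], is therefore false in every dimension $n\ge2$, even for strongly convex gradient systems.
2. For analytic $f$, we prove that the iterates have R-order exactly four from almost every nearby point if and only if an explicit quartic map is not nilpotent (Theorem 3.4). This holds for generic third derivatives when $n\ge2$, and in every non-Jordan case when $n=2$.
3. Among smooth objectives with positive definite Hessian on a convex domain, we describe those that have order five under every linear perturbation, in two cases: the algebra is simple at one point (Theorems 4.5 and 4.6), or the Hessian metric is complete (Theorem 4.7).

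Section 2 introduces the step and the algebra. Section 3 contains the local analysis and Section 4 the global results. Section 5 gives examples, Section 6 discusses limitations, and Section 7 concludes. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Id}$ for the identity.

## 2 The M5 step and the Hessian algebra

**Assumption 2.1** *The set $\Omega\subset\mathbb R^n$ is open and convex, $f\in C^4(\Omega)$, and $\nabla^2f$ is positive definite on $\Omega$.*

This assumption is in force throughout. For local statements, $\Omega$ can be a small ball about $x^*$.

### 2.1 The M5 step

Given a point $x$ and a matrix $B$, put

$$y=x-B\nabla f(x),\qquad z=y-5B\nabla f(y),\qquad x_+=z-\tfrac15B\big(-16\nabla f(y)+\nabla f(z)\big). \tag{2}$$

The trial step of M5–LBFGS has $B=\alpha H_k$, where $\alpha$ is the damping parameter and $H_k$ is the L-BFGS matrix [1]. The M5 method has $B=\nabla^2f(x)^{-1}$, and in this case we write $x_+=M(x)$.

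We say that M5 has *order at least $q$* at $x^*$ if $M(x)-x^*=O(\|x-x^*\|^q)$. The order is *exactly $q$* if this holds for no larger exponent.

### 2.2 The Hessian algebra

For $p\in\Omega$, define an inner product and a commutative product on $\mathbb R^n$ by

$$\langle u,v\rangle=u^T\nabla^2f(p)v,\qquad \langle uv,w\rangle=C(u,v,w):=\tfrac12f'''(p)[u,v,w]. \tag{3}$$

We call this algebra $\mathcal A_p$, and write $|\cdot|$ for its norm and the induced operator norm. The operators $L_u:v\mapsto uv$ are self-adjoint, so the orthogonal complement of an ideal is an ideal. Powers are defined by $u^{k+1}=uu^k$. The algebra is a *Jordan algebra* if $[L_u,L_{u^2}]=0$ for all $u$.

Put

$$P(u):=u^4-u^2u^2=[L_u,L_{u^2}]u,\qquad \Delta:=\max_{|u|=1}\big|[L_u,L_{u^2}]\big|. \tag{4}$$

The commutator is skew-adjoint, so $\langle P(u),u\rangle=0$.

The next lemma is a quantitative form of a classical link between power-associativity and the Jordan identity; see [12, Ch. V].

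**Lemma 2.2** *We have $\frac58\Delta\le\max_{|u|=1}|P(u)|\le\Delta$. In particular, $P\equiv0$ if and only if $\mathcal A_p$ is a Jordan algebra.*

*Proof* The upper bound follows from (4). Differentiation gives

$$P'(u)=L_{u^3}+L_uL_{u^2}+2L_u^3-4L_{u^2}L_u, \tag{5}$$

and hence $P'(u)-P'(u)^*=5[L_u,L_{u^2}]$. By Banach's theorem [13], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Applying it to $\langle P(\cdot),w\rangle$ for unit vectors $w$ gives $|P'(u)|\le4\max_{|v|=1}|P(v)|$ when $|u|=1$. Thus $5\Delta\le8\max_{|v|=1}|P(v)|$. □

### 2.3 Euclidean Jordan algebras

A Euclidean Jordan algebra is a real Jordan algebra with a unit and an inner product for which all $L_u$ are self-adjoint.

**Lemma 2.3** *Suppose that $\mathcal A_p$ is a Jordan algebra.*

*(a) It is the orthogonal sum of an ideal with zero product and of ideals that are simple Euclidean Jordan algebras.*

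*(b) Let $I$ be one of these simple ideals, with unit $c$, and let $z\in I$. If $L_z$ commutes with every $L_u$, then $z\in\mathbb Rc$. This is the case if $\langle zw,uv\rangle$ is symmetric in $u,v,w\in I$.*

*Proof* (a) Let $I_0=\{u:L_u=0\}$. If $u^k=0$ with $k\ge3$, then $|u^{k-1}|^2=\langle u^k,u^{k-2}\rangle=0$. A nilpotent element therefore has $u^2=0$. Since $P'\equiv0$, (5) gives $L_u^3=0$, so $u\in I_0$.

The ideal $I_0^\perp$ thus has no nonzero nilpotent elements. A finite-dimensional real Jordan algebra with this property is a direct sum of simple ideals with units [12, Ch. IV]. The sum is orthogonal because the units act self-adjointly.

(b) If $L_z$ commutes with every $L_u$, its eigenspaces in $I$ are ideals. Hence $L_z$ is scalar on $I$, and $z=zc\in\mathbb Rc$. The symmetry condition gives $L_uL_z=L_{zu}$. The right side is self-adjoint, so $L_u$ and $L_z$ commute. □

For a simple ideal $I$ with unit $c$, write

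$$N=|c|^2,\qquad W=I\cap c^\perp,\qquad K=C|_W.$$

We use the following standard facts [14, Chs. II–V].

- **(J1)** In a Jordan algebra, each $[L_u,L_v]$ is a derivation. For an idempotent $c$, the eigenvalues of $L_c$ lie in $\{0,\frac12,1\}$. The eigenspaces for $0$ and $1$ are subalgebras whose product is zero.
- **(J2)** On $I$, a symmetric bilinear form for which all $L_u$ are self-adjoint is unique up to a factor, and $\operatorname{tr}L_{uv}$ is such a form. Hence $K$ is trace-free.
- **(J3)** Each dimension has finitely many simple Euclidean Jordan algebras. Hence $N|K|^2$, which is unchanged by scaling the inner product, takes finitely many values in each dimension.
- **(J4)** We have $K\ne0$ exactly when $I$ has rank at least three. Rank one means $I=\mathbb Rc$. Rank two means that $I$ is a *spin factor*: $\dim I\ge3$ and $uv=\langle u,v\rangle c/N$ on $W$.

For a spin factor, the last identity is equivalent to

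$$C(u,u,u)=\frac{3\langle c,u\rangle|u|^2}{N}-\frac{2\langle c,u\rangle^3}{N^2}\qquad(u\in I). \tag{6}$$

## 3 Convergence analysis

In this section $x^*\in\Omega$ satisfies $\nabla f(x^*)=0$, and all products are taken in $\mathcal A_{x^*}$.

### 3.1 The error of one step

**Theorem 3.1 (Error expansion)** *Put $e=x-x^*$, $E=\mathrm{Id}-B\nabla^2f(x)$ and $\delta=|e|+|E|$. As $\delta\to0$, the step (2) satisfies*

$$x_+-x^*=(E+2L_e)^2(Ee+e^2)-4(Ee+e^2)^2+O(\delta^4|e|). \tag{7}$$

*Proof* Let $G=B\nabla f$. Then $G'(x)=\mathrm{Id}-E$ and $B\nabla^2f(x^*)=\mathrm{Id}+O(\delta)$. For points $q$ and $q+w$ within $O(|e|)$ of $x^*$, Taylor's formula and (3) give

$$G(q+w)=G(q)+G'(q)w+w^2+O(\delta|w|^2),\qquad G'(q+w)=G'(q)+2L_w+O(\delta|w|). \tag{8}$$

Put $u=G(x)$, so that $u=e+O(\delta|e|)$ and $y=x-u$. By (8),

$$v:=G(y)=Ee+e^2+O(\delta^2|e|),\qquad T:=\mathrm{Id}-G'(y)=E+2L_e+O(\delta^2). \tag{9}$$

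In particular $|v|=O(\delta|e|)$ and $|T|=O(\delta)$. Since $z=y-5v$, expanding at $y$ gives

$$G(z)=-4v+5Tv+25v^2+O(\delta^4|e|).$$

Therefore

$$w:=x_+-y=-\tfrac95v-\tfrac15G(z)=-v-Tv-5v^2+O(\delta^4|e|).$$

We expand at $y$ once more. Both $w^2-v^2$ and $T(v^2)$ are $O(\delta^3|e|^2)$, so

$$G(x_+)=v+w-Tw+w^2+O(\delta^4|e|)=T^2v-4v^2+O(\delta^4|e|).$$

This vector is $O(\delta^3|e|)$, and $G(x_+)=(\mathrm{Id}+O(\delta))(x_+-x^*)$. Substituting (9) proves (7). □

### 3.2 The criterion for order five

**Theorem 3.2 (Jordan criterion)** *The M5 method satisfies*

$$M(x)-x^*=4P(e)+O(|e|^5), \tag{10}$$

*and*

$$\tfrac52\Delta\ \le\ \limsup_{x\to x^*}\frac{|M(x)-x^*|}{|x-x^*|^4}\ \le\ 4\Delta. \tag{11}$$

*Its order at $x^*$ is at least five if $\mathcal A_{x^*}$ is a Jordan algebra, and exactly four otherwise. The same conclusions hold for (2) whenever $|E|=O(|e|^2)$.*

*Proof* If $|E|=O(|e|^2)$, the right side of (7) is $4L_e^2e^2-4e^2e^2+O(|e|^5)$. This proves (10). The upper limit in (11) is then $4\max_{|u|=1}|P(u)|$, and Lemma 2.2 gives the remaining statements. □

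**Remark 3.3** Three Newton steps with a frozen Hessian have leading error $4e^4$. The coefficients of M5 subtract $4e^2e^2$ from it. The two terms agree for one equation and for separable problems, but not in general.

The proof of (10) also applies to a general system $F=0$, with the product $\frac12F'(x^*)^{-1}F''(x^*)$. Order five is then equivalent to the identity $u^4=u^2u^2$, which by Albert's theorem [15] is power-associativity. It is the symmetry of $f'''$ that turns this into the Jordan identity.

### 3.3 R-order of the iterates

Let $P_k$ be the $k$-fold iterate of the map $4P$. It is homogeneous of degree $4^k$. The next proof adapts the Green function of complex dynamics [16].

**Theorem 3.4 (R-order)** *Suppose that $f$ is real analytic near $x^*$, and let $x_{k+1}=M(x_k)$. There is a neighbourhood $U$ of $x^*$ on which the limit*

$$\ell(x_0):=\lim_{k\to\infty}|x_k-x^*|^{1/4^k}\in[0,1)$$

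*exists, and the following statements hold.*

*(a) If $P_n\not\equiv0$, then $\ell(x_0)>0$ for almost every $x_0\in U$. For these points the R-order is exactly four.*

*(b) If $P_n\equiv0$, then $\ell\equiv0$ on $U$.*

*(c) Case (a) occurs whenever $\mathcal A_{x^*}$ has a two-dimensional subalgebra that is not a Jordan algebra. For $n\ge2$ and a fixed Hessian, case (b) is confined to a proper algebraic set of third derivatives. For $n=2$ it is exactly the Jordan case.*

*Proof* Take $x^*=0$ and extend $|\cdot|$ to a Hermitian norm on $\mathbb C^n$. By (10), $M$ extends holomorphically to a complex ball $|e|<r$ on which

$$\gamma|M(e)|\le(\gamma|e|)^4,$$

for a constant $\gamma>0$ with $\gamma r<1$. Thus $M$ maps the ball into itself. Write $M_k$ for its $k$-fold iterate. The functions

$$\psi_k=4^{-k}\log(\gamma|M_k|)$$

are negative and plurisubharmonic, allowing the constant $-\infty$, and they decrease to a limit $\psi$. On the real ball $U$ we have $\ell=\exp\psi$. By induction,

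$$M_k(e)=P_k(e)+O(|e|^{4^k+1}). \tag{12}$$

(a) A plurisubharmonic function on a ball that is not identically $-\infty$ is finite almost everywhere on its real points [17]. It is therefore enough to prove $\psi\not\equiv-\infty$. Put

$$m_k=\max\{|P_k(e)|:e\in\mathbb C^n,\ |e|\le1\}.$$

We first show that $4^{-k}\log m_k$ is bounded below.

Let $X_k$ be the Zariski closure of $P_k(\mathbb C^n)$, with $X_0=\mathbb C^n$. These sets are irreducible and decreasing, and $X_{k+1}$ is the closure of $P_1(X_k)$. Their dimension drops at each step until they become constant. Hence $X_k=X_n\neq\{0\}$ for $k\ge n$, and every $m_k$ is positive.

By Chevalley's theorem, $P_{n+1}(\mathbb C^n)$ contains a nonempty Zariski-open subset of $X_n$. Thus $P_n(e)\in P_{n+1}(\mathbb C^n)$ for all $e$ in a nonempty open subset of $\mathbb C^n$. This subset is covered by the closed sets

$$\{e:P_n(e)\in P_{n+1}(\mathbb B(0,j))\},\qquad j=1,2,\dots,$$

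where $\mathbb B$ denotes a closed ball. By Baire's theorem, one of them contains a ball $\mathbb B(b,\rho)$. Applying $P_{k-n}$, we obtain, for one fixed $j$,

$$P_k(\mathbb B(b,\rho))\subset P_{k+1}(\mathbb B(0,j))\qquad(k\ge n).$$

The vector $P_k(h)$ is the leading coefficient of the polynomial $\zeta\mapsto P_k(b+\zeta h)$. Cauchy's estimate and the inclusion give

$$\rho^{4^k}m_k\le j^{4^{k+1}}m_{k+1}.$$

Hence $s_k=4^{-k}\log m_k$ satisfies $s_{k+1}\ge\frac14s_k+\frac14\log\rho-\log j$, and is bounded below.

By (12) and Cauchy's estimate, the maximum of $|M_k|$ on $\mathbb B(0,r/2)$ is at least $(r/2)^{4^k}m_k$. So there is a constant $\Lambda$ for which all the sets $\{\psi_k\ge-\Lambda\}\cap\mathbb B(0,r/2)$ are nonempty. They are compact and nested. At a common point, $\psi\ge-\Lambda$.

(b) By (12), $|x_{k+n}|=O(|x_k|^{4^n+1})$. The R-order is thus at least $(4^n+1)^{1/n}>4$, and $\ell=0$.

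(c) On a two-dimensional subalgebra, the relation $\langle P(u),u\rangle=0$ gives $P(u)=q(u)Ju$, where $J$ is rotation through a right angle and $q$ is a cubic form. If the subalgebra is not Jordan, then $q\not\equiv0$ by Lemma 2.2. Choose $u$ with $q(u)q(Ju)\ne0$. Then $P_k(u)$ is a nonzero multiple of $J^ku$ for every $k$. This proves the first and last claims.

Finally, the coefficients of $P_n$ are polynomials in those of $C$. They do not all vanish for the sum of the plane algebra in Example 5.1 and a zero algebra of dimension $n-2$. □

## 4 Objectives with order five under every linear perturbation

In this section $f\in C^\infty(\Omega)$. We say that $f$ is of *Jordan type* if $\mathcal A_p$ is a Jordan algebra for every $p\in\Omega$. Adding a linear term moves the minimizer and leaves (3) unchanged. By Theorem 3.2, $f$ is of Jordan type exactly when M5 has order at least five on $f(x)-b^Tx$ for every $b\in\nabla f(\Omega)$.

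Regard $\nabla^2f$ as a Riemannian metric, and let $\partial$ denote ordinary differentiation. The Levi-Civita connection and its curvature are

$$D_XY=\partial_XY+XY,\qquad R(u,v)=-[L_u,L_v]; \tag{13}$$

see [9, 18]. The tensor $Q:=DC$ equals

$$Q(X,u,v,w)=\tfrac12f''''[X,u,v,w]-\langle Xu,vw\rangle-\langle Xv,uw\rangle-\langle Xw,uv\rangle,$$

so it is symmetric in all four arguments. By (13), the metric is flat exactly when every $\mathcal A_p$ is associative. In that case $f$ is of Jordan type.

### 4.1 Continuation of a simple ideal

Throughout this subsection, $f$ is of Jordan type.

**Lemma 4.1** *Let $I$ be a simple ideal of $\mathcal A_p$ with unit $c$. For $x$ near $p$, the algebra $\mathcal A_x$ has exactly one idempotent $c(x)$ near $c$. It depends smoothly on $x$ and is the unit of a simple ideal of the same dimension as $I$. The quantity $N|K|^2$ is locally constant.*

*Proof* At $p$, the operator $L_c$ is the orthogonal projector onto $I$. Hence $2L_c-\mathrm{Id}$ is invertible, and the implicit function theorem applies to $c^2=c$. By continuity and (J1), $L_{c(x)}$ has only the eigenvalues $0$ and $1$, and its range is an ideal.

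Consider the elements of this ideal whose multiplication operators commute with all $L_u$. They form the kernel of a linear map that depends continuously on $x$. By Lemma 2.3(b), this kernel has dimension one at $p$, and hence at most one nearby. So the ideal has only one simple summand. The last claim follows from (J3). □

We use the letters $I,c,N,W,K$ also for the continued objects.

**Lemma 4.2 (Structure equations)** *Let $I$ have rank at least two. There are a smooth function $\kappa$ and a smooth section $\eta$ of $I^\perp$ such that $\xi:=\eta-\kappa c/N$ has the following properties.*

*(a) For every section $u$ of $W$, the component of $D_Xu$ orthogonal to $W$ is $\langle u,X\rangle\xi$. Moreover, $\partial_XN=-2N\langle\xi,X\rangle$.*

*(b) $D_Z\xi=\langle\xi,Z\rangle\xi$ for all $Z\perp W$.*

*(c) If $I$ is the whole space, then $D_Xc=\kappa X$.*

*Proof* Let $u,v,w$ be sections of $I$, and let $a,b$ be sections of $I^\perp$. Write $SX$ for the $I$-component of $D_Xc$, and $T_Xu$ for the $I^\perp$-component of $D_Xu$. Differentiating the identities

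$$C(c,u,v)=\langle u,v\rangle,\qquad C(u,v,a)=0,\qquad C(u,a,b)=0$$

gives

$$Q(X,c,u,v)=-\langle SX,uv\rangle, \tag{14}$$

$$Q(X,u,v,a)=\langle T_X(uv),a\rangle, \tag{15}$$

$$Q(X,u,a,b)=-\langle T_Xu,ab\rangle. \tag{16}$$

We now use the symmetry of $Q$. By (14), $\langle Sw,uv\rangle$ is symmetric in $u,v,w$. Taking $v=c$ gives $Sw=(Sc)w$. Lemma 2.3(b) then gives $Sc=\kappa c$ for a scalar $\kappa$, so $Sw=\kappa w$. This proves (c).

By (15) and (14),

$$\langle T_wu,a\rangle=Q(w,u,c,a)=-\langle Sa,uw\rangle.$$

Hence $Q(w,u,v,a)=-\langle(Sa)w,uv\rangle$, and Lemma 2.3(b) gives $Sa\in\mathbb Rc$. Write $Sa=-\langle\eta,a\rangle c$ with $\eta\in I^\perp$. Then $T_wu=\langle u,w\rangle\eta$. Next, (15) and (16) give

$$\langle T_bu,a\rangle=Q(c,u,a,b)=-\langle u,c\rangle\langle\eta,ab\rangle.$$

Altogether,

$$Sw=\kappa w,\qquad Sa=-\langle\eta,a\rangle c,\qquad T_wu=\langle u,w\rangle\eta,\qquad T_bu=-\langle u,c\rangle\,\eta b. \tag{17}$$

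(a) For a section $u$ of $W$, (17) gives $T_Xu=\langle u,X\rangle\eta$ and $\langle D_Xu,c\rangle=-\langle u,SX\rangle=-\kappa\langle u,X\rangle$. It also gives $\partial_XN=2\langle SX,c\rangle=-2N\langle\xi,X\rangle$.

(b) Let $u$ be a unit section of $W$, and let $Z,Z'$ be sections of $W^\perp$. By (a), $D_Z$ preserves $W$ and $W^\perp$, and

$$\langle D_ZD_uu,Z'\rangle=\langle D_Z\xi,Z'\rangle,\qquad \langle D_uD_Zu,Z'\rangle=0,\qquad \langle D_{[Z,u]}u,Z'\rangle=\langle\xi,Z\rangle\langle\xi,Z'\rangle.$$

Since $Z\in\mathbb Rc\oplus I^\perp$, we have $R(Z,u)=-[L_Z,L_u]=0$. The three identities therefore give (b). □

The next lemma uses the method of Simons [19].

**Lemma 4.3** *Let $I$ have rank at least two.*

*(a) If its rank is at least three, then $\xi=0$.*

*(b) If $\xi=0$ on an open set, then $I$, $c$ and $C|_I$ are parallel there.*

*(c) If the Hessian metric on $\Omega$ is complete, then $\xi=0$.*

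*Proof* By Lemma 4.2(a), $W$ is integrable. Let $\Sigma$ be a leaf, of dimension $m$, with induced connection $D^\Sigma$. Its second fundamental form is $\langle u,v\rangle\xi$. The function $N$ is constant on $\Sigma$, and by Lemma 4.1 so is $|K|$. For $X,u,v,w\in W$,

$$(D^\Sigma_XK)(u,v,w)=Q(X,u,v,w)-\frac\kappa N\big(\langle X,u\rangle\langle v,w\rangle+\langle X,v\rangle\langle u,w\rangle+\langle X,w\rangle\langle u,v\rangle\big). \tag{18}$$

Thus $D^\Sigma K$ is symmetric. Since $K$ is trace-free by (J2), it is also divergence-free. The Ricci identity shows that the Laplacian of $K$, in an orthonormal frame $(w_i)$, is

$$\sum_i\big(R^\Sigma(w_i,w_j)\cdot K\big)(w_i,w_k,w_l). \tag{19}$$

By the Gauss equation, $R^\Sigma(u,v)$ is the sum of $-[L_u,L_v]$ and the map

$$w\mapsto|\xi|^2\big(\langle v,w\rangle u-\langle u,w\rangle v\big).$$

The first is a skew derivation by (J1), so it preserves $W$ and annihilates $K$. The second contributes $(m-1)|\xi|^2K_{jkl}$ to (19) through the first argument of $K$, and $|\xi|^2K_{jkl}$ through each of the other two. As $|K|^2$ is constant on $\Sigma$, we obtain

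$$0=|D^\Sigma K|^2+(m+1)|\xi|^2|K|^2. \tag{20}$$

(a) This follows from (20) and (J4).

(b) Here $\kappa=0$ and $\eta=0$. By (17), $S=0$ and $T=0$, so $I$ and $c$ are parallel. Equations (18) and (20) give $Q|_W=0$. Together with (14) and (15), this gives $Q(X,u,v,w)=0$ for all $X$ and all $u,v,w\in I$.

(c) By (a), we may assume that $I$ is a spin factor. Put

$$Y=\sqrt N\,\xi=-\operatorname{grad}\sqrt N.$$

Lemma 4.2(a),(b) gives $D_YY=0$. Suppose that $Y(p)\ne0$, and let $\gamma:[0,\infty)\to\Omega$ be the geodesic with $\gamma'(0)=Y(p)$. Let $[0,t^*)$ be the largest interval on which $I$ can be continued along $\gamma$ with $\gamma'=Y$. On this interval,

$$\sqrt{N(\gamma(t))}=\sqrt{N(p)}-t|Y(p)|^2.$$

Hence $t^*<\infty$ and $N$ is bounded above. It is also bounded away from zero, since $c=c^2$ and $C$ is bounded on $\gamma([0,t^*])$.

Along a sequence $t_j\uparrow t^*$, the units therefore converge to a nonzero idempotent $c^*$ of $\mathcal A_{\gamma(t^*)}$. The operator $L_{c^*}$ is a projector, and (6) passes to the limit. So $c^*$ is the unit of a spin ideal. By the uniqueness in Lemma 4.1, the continuation of this ideal agrees with ours for $t$ near $t^*$. It extends ours beyond $t^*$, which is a contradiction. □

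### 4.2 Log-determinant summands

A *log-determinant term* is a function $-\lambda\log\det(x-a)$, where $\lambda>0$, $\det$ is the determinant of a simple Euclidean Jordan algebra, and $x-a$ lies in its open symmetric cone. These functions are of Jordan type.

We use the following result of Hildebrand [9, Theorem 5.3 and Lemma 5.6]. If a function has positive definite Hessian, parallel third derivative and a simple Hessian algebra with unit, then it is locally a log-determinant term plus an affine function.

**Proposition 4.4 (Splitting)** *Let $f$ be of Jordan type, and let $I$ be a simple ideal of $\mathcal A_p$ of rank at least two. Assume that its rank is at least three, or that the Hessian metric is complete. Then, on all of $\Omega$,*

$$f(x_1+x_2)=f_1(x_1)+f_2(x_2)+\text{affine},\qquad x_1\in I,\quad x_2\in I^\perp,$$

*where $f_1$ is a log-determinant term and $f_2$ is of Jordan type.*

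*Proof* By Lemma 4.3, the continued ideals $I$ and $I^\perp$ are parallel near $p$. For a section $u$ of either one, $\partial_Xu=D_Xu-Xu$ is a section of the same ideal. Both are therefore constant subspaces of $\mathbb R^n$ near $p$.

Consider the set of $x\in\Omega$ at which these two fixed subspaces are orthogonal ideals of $\mathcal A_x$, with the first isometrically isomorphic to the given one. This set is open, by the preceding argument and parallel transport. It is closed, by compactness of the orthogonal group. Hence it equals $\Omega$.

The mixed block of $\nabla^2f$ thus vanishes on the convex set $\Omega$, and $f$ is a sum of functions of $x_1$ and $x_2$. The first summand has parallel third derivative by Lemma 4.3(b). By Hildebrand's result, it is analytic and locally a log-determinant term plus an affine function. This formula continues along segments in the projection of $\Omega$. No such segment reaches the boundary of the cone, where the formula becomes infinite. □

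**Theorem 4.5 (Rank at least three)** *Suppose that $\mathcal A_p$ is a simple Jordan algebra of rank at least three at one point $p$. Then $f$ is of Jordan type if and only if it is a log-determinant term plus an affine function.*

*Proof* Apply Proposition 4.4 with $I=\mathbb R^n$. □

### 4.3 Spin factors

Rank two allows more objectives. For $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$ with $n\ge3$, define the following functions.

| Parameter | $\Phi_d(t,w)$ | Domain |
|---|---|---|
| $1<d<\infty$, $d\ne2$ | $\frac1d(t^2+\Vert w\Vert^2)^{d/2}$ | $x\ne0$ |
| $d=1$ | $t\log t+\Vert w\Vert^2/(2t)$ | $t>0$ |
| $d<1$, $d\neq0$ | $-\frac1d(t^2-\Vert w\Vert^2)^{d/2}$ | $t>\Vert w\Vert$ |
| $d=0$ | $-\frac12\log(t^2-\Vert w\Vert^2)$ | $t>\Vert w\Vert$ |
| $d=\infty$ | $\exp(t+\Vert w\Vert^2/2)$ | $\mathbb R^n$ |

**Theorem 4.6 (Rank two)** *Suppose that $\mathcal A_p$ is a spin factor at one point $p$. Then $f$ is of Jordan type if and only if it is a restriction of some $\Phi_d$, up to an affine change of variables, a positive factor and an affine summand.*

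*Proof* We first check the functions $\Phi_d$. Each domain has a transitive group of affine maps that multiply the Hessian metric by constants. The generators are:

- dilations and rotations, for $1<d<\infty$;
- dilations and Lorentz transformations, for $d<1$;
- dilations and the maps $(t,w)\mapsto(t,w+tb)$, for $d=1$;
- translations in $t$ and the maps $(t,w)\mapsto(t-b^Tw-\|b\|^2/2,\ w+b)$, for $d=\infty$.

It is therefore enough to examine the point $(1,0)$, or the origin if $d=\infty$. In the increment $(\tau,w)$, the Taylor terms of degrees two and three are

$$\tfrac12(\alpha\tau^2+\|w\|^2)+\tfrac\sigma6(\alpha\tau^3+3\tau\|w\|^2).$$

Here $(\alpha,\sigma)$ is $(1,-1)$ for $d=1$, it is $(1,1)$ for $d=\infty$, and it is $(|d-1|,d-2)$ otherwise. Thus the Hessian is positive definite, and (6) holds with $c=(2/\sigma,0)$.

For finite $d$, the Hessian is homogeneous of degree $d-2$, so the unit is $c(x)=2x/(d-2)$. For $d=\infty$ the unit is constant. In each case $\partial c=\mu\,\mathrm{Id}$ for a constant $\mu$, and every real value of $\mu$ occurs.

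Conversely, let $f$ be of Jordan type. By Lemma 4.1, the set on which $\mathcal A_x$ is a spin factor is open. On its component containing $p$, Lemma 4.2(c) and (13) give $\partial_Xc=\mu X$ with $\mu=\kappa-1$. Equality of mixed partial derivatives forces $\mu$ to be constant, so

$$c(x)=c(p)+\mu(x-p).$$

At a boundary point of this component in $\Omega$, the limit of $c$ is a unit and (6) still holds. The component is therefore all of $\Omega$.

After polarization, (6) is a first-order differential equation for $\nabla^2f$ along each segment from $p$. Hence $\mu$, $c(p)$ and $\nabla^2f(p)$ determine $f$ up to an affine function. Choose $d$ with the same $\mu$. A positive factor adjusts $N(p)$ without changing $c(p)$. An affine change of variables then matches $c(p)$ and $\nabla^2f(p)$ with the data of $\Phi_d$ at its base point.

The two Hessians now agree along each segment from $p$ while it stays in the domain of $\Phi_d$. A segment in $\Omega$ cannot reach the boundary of that domain, because there either $c$ vanishes or $\nabla^2\Phi_d$ is unbounded. □

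### 4.4 Complete metrics and strongly convex objectives

**Theorem 4.7 (Complete metrics)** *Suppose that the Hessian metric on $\Omega$ is complete. Then $f$ is of Jordan type if and only if, in suitable linear coordinates,*

$$f(x_0,x_1,\dots,x_s)=f_0(x_0)-\sum_{i=1}^s\lambda_i\log\det\nolimits_i(x_i-a_i)+\text{affine}, \tag{21}$$

*where $s\ge0$, the sum consists of log-determinant terms, and $f_0$ has flat Hessian metric. The variable $x_0$ may be absent.*

*Proof* The algebras of (21) are direct sums of Jordan algebras, so (21) is of Jordan type.

Conversely, fix $p$ and apply Proposition 4.4 to each simple ideal of $\mathcal A_p$ of rank at least two. The remaining summand $f_0$ has an associative algebra at $p$. Suppose that its algebra were not associative at another point. By Lemma 2.3, it would have a simple ideal of rank at least two there. By the proof of Proposition 4.4, this ideal would persist at $p$, a contradiction. So the metric of $f_0$ is flat by (13). □

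**Corollary 4.8** *Let $f\in C^\infty(\mathbb R^n)$ be strongly convex. The M5 method has order at least five on $f(x)-b^Tx$ for every $b\in\mathbb R^n$ if and only if the Hessian metric of $f$ is flat. Equivalently, $f$ satisfies the associativity equations*

$$\sum_{r,s}f_{ijr}\,f^{rs}f_{skl}=\sum_{r,s}f_{ikr}\,f^{rs}f_{sjl}\qquad\text{for all }i,j,k,l,$$

*where subscripts denote partial derivatives and $(f^{rs})=(\nabla^2f)^{-1}$.*

*Proof* Strong convexity makes the metric complete and $\nabla f$ onto. A log-determinant term in (21) would confine a projection of $\mathbb R^n$ to a translate of a pointed cone. Hence $s=0$. □

## 5 Examples

The examples are exact calculations.

**Example 5.1 (A polynomial in two variables)** Let $f(a,b)=\frac12(a^2+b^2)+a^2b$ near the origin. For $e=(a,b)$,

$$L_e=\begin{pmatrix}b&a\\a&0\end{pmatrix},\qquad e^2=(2ab,\ a^2),\qquad P(e)=a(a^2-2b^2)\,(-b,\ a).$$

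The order is therefore exactly four. As a direct check, start from $x=(\varepsilon,0)$. Up to $O(\varepsilon^5)$, the three stages of M5 are

$$y=(-2\varepsilon^3,\ \varepsilon^2+4\varepsilon^4),\qquad z=(18\varepsilon^3,\ -4\varepsilon^2-56\varepsilon^4),\qquad x_+=(0,\ 4\varepsilon^4).$$

Adding $\|e\|^4$ to $f$ does not change the algebra at the origin. It makes $f$ strongly convex on $\mathbb R^2$, since the Hessian is then at least

$$\big(1-2\sqrt2\,\|e\|+4\|e\|^2\big)\mathrm{Id}\succeq\tfrac12\mathrm{Id}.$$

Adding squares of further variables gives a strongly convex example in every dimension $n\ge2$.

**Example 5.2 (The Rosenbrock function)** Let $f=100(x_2-x_1^2)^2+(1-x_1)^2$. In the affine coordinates $a=x_1-1$ and $b=-10(x_2-1-2a)$,

$$\tfrac12f=\tfrac12(a^2+b^2)+10a^2b+50a^4.$$

The product is ten times that of Example 5.1. In these coordinates the new error is

$$4000\,a(a^2-2b^2)(-b,\ a)+O(|e|^5).$$

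By Theorem 3.4, M5 has R-order exactly four from almost every point near the minimizer. The same holds for the extended Rosenbrock function, which is the test problem SROSENBR of [1].

**Example 5.3 (Two matrix objectives)** Consider positive definite symmetric $r\times r$ matrices with $r\ge3$. The Gaussian negative log-likelihood $-\log\det X+\operatorname{tr}(SX)$ is of Jordan type. So M5 has order at least five on it for every positive definite $S$, although its metric is not flat.

The function $\operatorname{tr}(X\log X)$ has the same simple algebra at the identity matrix, up to scaling. Its Hessian is homogeneous of degree $-1$, so its unit field is $-2X$. A log-determinant term has unit field $-(X-a)$. By Theorem 4.5, $\operatorname{tr}(X\log X)$ is not of Jordan type. The coefficients of $P$ depend analytically on $X$. Hence M5 has order exactly four on $\operatorname{tr}(X\log X)-\operatorname{tr}(SX)$ for almost every symmetric $S$.

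## 6 Discussion

The global and R-linear convergence theorems of [1] do not use the order of M5 and are unaffected. Our results change what can be expected from a better inverse-Hessian approximation. Even the exact inverse Hessian generically gives order four when $n\ge2$. In the Jordan case, the accuracy $|E|=O(|e|^2)$ is sufficient for order five. For a quadratic objective, substitution in (2) gives $x_+-x^*=E^3e$ exactly. There, a trial step of M5–LBFGS equals three ordinary steps with the fixed matrix $\alpha H_k$.

Two questions remain open. First, we do not know whether a non-Jordan algebra of dimension $n\ge3$ can have $P_n\equiv0$. In such an example the order of one step would be four, while the iterates would have R-order greater than four. Second, for incomplete metrics we have not classified the objectives whose algebra contains a spin factor together with other ideals. Lemma 4.2 gives necessary equations for that case.

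## 7 Conclusions

At a nondegenerate minimizer, the leading error of M5 measures the failure of the Jordan identity for the product defined by the second and third derivatives. The method has order at least five exactly when this identity holds. For analytic objectives with generic third derivative in dimension at least two, the iterates have R-order four from almost every nearby point. Among smooth objectives with complete Hessian metric, order five survives every linear perturbation only for sums, in separate variables, of log-determinant terms and a function with flat Hessian metric.

## References

[1] De, M., Kumar, M.: A limited-memory M5 quasi-Newton method. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11775564/v1

[2] Arroyo, V., Cordero, A., Torregrosa, J.R.: Approximation of artificial satellites' preliminary orbits: The efficiency challenge. Mathematical and Computer Modelling **54**, 1802–1807 (2011)

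[3] Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)

[4] Cordero, A., Hernández-Verón, M.A., Romero, N., Torregrosa, J.R.: Semilocal convergence by using recurrence relations for a fifth-order method in Banach spaces. Journal of Computational and Applied Mathematics **273**, 205–213 (2015)

[5] Grau-Sánchez, M., Noguera, M., Amat, S.: On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. arXiv:1110.2281 (2011)

[6] Butcher, J.C., Podhaisky, H.: Isomeric trees and the order of Runge–Kutta methods. arXiv:2112.01608 (2021)

[7] Colbrook, M.J.: Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)

[8] Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)

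[9] Hildebrand, R.: Hessian potentials with parallel derivatives. arXiv:1303.7366 (2013)

[10] Xu, H., Li, C.: Conformally flat affine hypersurfaces with semi-parallel cubic form. arXiv:2211.02814 (2022)

[11] Szabó, Z.I.: Structure theorems on Riemannian spaces satisfying $R(X,Y)\cdot R=0$. I. The local version. Journal of Differential Geometry **17**, 531–582 (1982)

[12] Schafer, R.D.: An Introduction to Nonassociative Algebras. Academic Press, New York (1966)

[13] Banach, S.: Über homogene Polynome in $(L^2)$. Studia Mathematica **7**, 36–44 (1938)

[14] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)

[15] Albert, A.A.: Power-associative rings. Transactions of the American Mathematical Society **64**, 552–593 (1948)

[16] Sibony, N.: Dynamique des applications rationnelles de $\mathbb P^k$. Panoramas et Synthèses **8**, 97–185 (1999)

[17] Sadullaev, A.: A boundary uniqueness theorem in $\mathbb C^n$. Matematicheskii Sbornik **101**, 568–583 (1976)

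[18] Shima, H.: The Geometry of Hessian Structures. World Scientific, Singapore (2007)

[19] Simons, J.: Minimal varieties in Riemannian manifolds. Annals of Mathematics **88**, 62–105 (1968)
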